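# The Exact Bayesian Regret of Joint Optimization and Variable Selection for Gaussian Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

A function of $D$ variables is to be maximized from $T$ noisy evaluations. It is drawn from a Gaussian process (GP) that involves only $d$ of the variables, and we are not told which. Chen, Castro and Krause (2012) bounded the regret for the squared-exponential kernel by $O(\sqrt T(\log T)^{d/2+1})$ plus a term that grows with $\log D$. We show that the smallest possible expected regret is $(\sigma\kappa+o(1))\sqrt T$, uniformly in $D$. Here $\sigma$ is the noise level and $\kappa\in(0,d]$ is the expected number of active coordinates of the maximizer that lie off the boundary. The result covers the squared-exponential kernel with any bandwidth and all Matérn kernels with $\nu>2$. A single algorithm, which knows only $T$ and $\sigma$, attains it. Both the removal of all logarithmic factors and the sharp constant appear to be new even when $D=d=1$.

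## 1. Introduction

We study noisy maximization of a function on $[-1,1]^D$ that depends on a small unknown set of $d$ variables. Chen, Castro and Krause (2012) modeled such a function as a GP sample, selected variables by hierarchical testing, and then ran GP-UCB. Their main result (Theorem 4.1) bounds the cumulative regret $R_T$ by $O(\sqrt T(\log T)^{d/2+1})$, plus a selection cost of $d\log D$ times further logarithmic factors. It assumes bounded regret per round, and its selection step requires a bandwidth that shrinks with the failure probability.

In this paper we drop both conditions and determine the optimal regret, including its constant:

$$\inf_{\text{algorithms}}\mathbb E(R_T)=(\sigma\kappa+o(1))\sqrt T\qquad\text{as }T\to\infty,\text{ uniformly in }D. \tag{1}$$

The upper bound (Theorem 4.3) uses no knowledge of the kernel, of $d$, or of the active variables. The lower bound (Theorem 5.1) holds for algorithms that know all three.

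**Related Work** The standard bounds for GP samples have order $\sqrt{T\gamma_T\log T}$, where $\gamma_T$ is the maximum information gain (Srinivas et al., 2010; Russo & Van Roy, 2014). A recent preprint (arXiv:2612.11358) announces a nearly tight bound on the expected regret of a UCB rule. For $d=1$, Scarlett (2018) proved a lower bound $\Omega(\sqrt T)$, and an upper bound $O(\sqrt{T\log T})$ on a high-probability set of sample paths. For general $d$, Iwazaki (2025) and Takeno & Iwazaki (2026) obtained high-probability bounds of $O(\sqrt T\log T)$ for the squared-exponential kernel and $\tilde O(\sqrt T)$ for Matérn kernels with $\nu>2$.

These last upper bounds involve path-dependent constants with unknown tails, so they do not bound the expected regret. Iwazaki (2025) lists this as an open problem. Propositions 4.1 and 4.2 below provide quantitative control of the paths. For the worst case over an RKHS ball the situation is different, and logarithmic factors are unavoidable (Scarlett et al., 2017; Ma & Scarlett, 2026).

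Several of our tools come from elsewhere. Random embeddings and hashing were used to reduce dimension by Wang et al. (2013), Tyagi & Gärtner (2013) and Nayebi et al. (2019). Our selection statistic is a version of randomized pick-freeze (De Castro & Janon, 2014). Refining a grid around surviving points follows de Freitas et al. (2012) and Scarlett (2018). Perturbing an objective along one random direction to isolate its optimum is in the spirit of Kim & Pollard (1990) and Beier & Vöcking (2006). Finally, Gradina (2026) found a sharp $\sqrt T$ constant in a scalar parametric control model. That proof balances probing cost against estimation error by the AM–GM inequality, as ours does.

## 2. Model and Problem Statement

Let $\mathcal A\subseteq\{1,\dots,D\}$ be a fixed set of $d\ge1$ *active variables*, and let $Q=[-1,1]^d$. The objective is $f(\mathbf x)=g(\mathbf x_{\mathcal A})$ for $\mathbf x\in[-1,1]^D$. Here $g$ is a centered stationary GP on $\mathbb R^d$ with kernel

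$$K(x,x')=\int e^{\mathrm i\omega\cdot(x-x')}\hat K(\omega)\,d\omega .$$

We assume throughout that $\hat K$ is continuous and strictly positive, and that $\int|\omega|^p\hat K(\omega)\,d\omega<\infty$ for some $\alpha\in(0,1)$ and $p>4+2\alpha$. This holds for $\sigma_s^2\exp(-|x-x'|^2/b^2)$ with any $\sigma_s,b>0$, and for Matérn kernels with $\nu>2$.

In round $t$, a possibly randomized algorithm picks $\mathbf x_t$ and observes $f(\mathbf x_t)$ plus independent $\mathcal N(0,\sigma^2)$ noise, where $\sigma>0$. The horizon $T$ and $\sigma$ are known. Write $x_t\in Q$ for the active part of $\mathbf x_t$, and set

$$\Delta(x)=\max_Q g-g(x),\qquad R_T=\sum_{t=1}^T\Delta(x_t).$$

Expectations are over $g$, the noise and the algorithm. The maximizer $x^*$ of $g$ on $Q$ is almost surely unique (Proposition 4.1). Define

$$J=\{i:|x_i^*|<1\},\qquad \kappa=\mathbb E|J| .$$

Let $\|g\|$ be the least $L$ such that $|g|$, $|\nabla g|$, $\|\nabla^2g\|_{\rm op}$ and the $\alpha$-Hölder constant of $\nabla^2g$ are at most $L$ on $Q$. The continuity theorem of Kolmogorov and the theorem of Fernique give

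$$P(\|g\|>u)\le Ce^{-cu^2}. \tag{2}$$

The positive constants $c,C$ may change from line to line. They depend only on $d,K,\alpha,\sigma$, and never on $D$, $\mathcal A$ or $T$.

## 3. Variable Selection

Our method first selects variables and then optimizes over them. We describe the ideas in the main text and give full proofs in the appendix.

### 3.1. A Random Sign Test

Two function values are more strongly correlated when their arguments share an active coordinate. Sharing an inactive coordinate has no effect. We test for this in all coordinates at once.

For $l=1,\dots,n$, draw a uniform point $\mathbf u\in[-1,1]^D$ and independent uniform signs $s_{l1},\dots,s_{lD}$. Form $\mathbf u'$ by redrawing the coordinates with $s_{li}=-1$. Query $\mathbf u$ and $\mathbf u'$, and let $w_l$ be the product of the two observations. The *sign test at level* $\varepsilon$ outputs

$$\hat{\mathcal A}=\Big\{i:\ \sum_l s_{li}w_l>\Big(2\log(D/\varepsilon)\sum_l w_l^2\Big)^{1/2}\Big\}.$$

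**Proposition 3.1.** *For $0<\varepsilon\le1/3$,*

$$P(\hat{\mathcal A}\not\subseteq\mathcal A)\le\varepsilon\qquad\text{and}\qquad P(\mathcal A\not\subseteq\hat{\mathcal A})\le C\big(\log(D/\varepsilon)/n\big)^5 .$$

If $d$ is known, a sequential version adapts to the difficulty of the sample path.

**Theorem 3.2.** *Let $0<\varepsilon\le 1/3$. For $j=1,2,\dots$, run the sign test with $n=2^j$ at level $\varepsilon2^{-j}$, and stop once it outputs at least $d$ variables. The final output is $\mathcal A$ with probability at least $1-\varepsilon$. The number $N$ of queries satisfies $(\mathbb EN^2)^{1/2}\le C\log(D/\varepsilon)$.*

Compared with Theorem 3.3 of Chen et al. (2012), this removes the bandwidth condition and a factor $(\log(1/\varepsilon)+\log\log D)^8$. Their bound is explicit in $d$, whereas ours treats $d$ as fixed and bounds a moment of $N$.

### 3.2. Removing the Extrinsic Dimension

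To optimize $f$, it is enough to move the active variables independently of one another. Draw a uniformly random map $\pi:\{1,\dots,D\}\to\{1,\dots,T\}$, and query only points of the form $(z_{\pi(1)},\dots,z_{\pi(D)})$. This turns $f$ into a function of $z\in[-1,1]^T$. *Hashed selection* applies the sign test to this function, with $n=\lceil T^{1/4}\rceil$ and level $1/T$.

**Corollary 3.3.** *With probability at least $1-C/T$, the map $\pi$ is injective on $\mathcal A$ and hashed selection outputs $\pi(\mathcal A)$.*

Indeed, a collision within $\mathcal A$ has probability at most $d^2/T$. Without one, Proposition 3.1 applies in dimension $T$.

## 4. Optimization

We now fix the unselected variables at zero and optimize over the others. We describe this stage for $g$ on $Q$. The algorithm uses the number of selected variables in place of $d$, and plays arbitrarily if there are none.

### 4.1. The Sample Path Near Its Maximum

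The *growth constant* $\theta$ is the largest number such that, for some maximizer $x^*$, we have $\Delta(x)\ge\theta|x-x^*|^2$ on all of $Q$. The *margin* is $m=\min_{i\in J}(1-|x_i^*|)$, with $m=\infty$ if $J$ is empty.

**Proposition 4.1.** *For $0<u\le1$ and $L\ge1$,*

$$P(\theta<u)\le Cu,\qquad P(\|g\|\le L,\ m\le u)\le CL^du .$$

*Almost surely, $x^*$ is unique, the matrix $H=-\nabla_J^2g(x^*)$ has all eigenvalues at least $2\theta>0$, and $\partial_ig(x^*)\ne0$ for $i\notin J$. Moreover $\kappa>0$.*

Paths with small $\theta$ are therefore rare. We also need to know that they are not too expensive. Let $h_j=2^{-j}$ and $G_j=h_j\mathbb Z^d\cap Q$, and count the nearly optimal grid points:

$$N_j=\#\{x\in G_j:\Delta(x)\le(2d+4)Lh_j^2\}.$$

**Proposition 4.2.** *For $L\ge1$ and $j\ge0$, we have $\mathbb E\big[N_j^2\,\mathbf 1\{\|g\|\le L\}\big]\le CL^{2d}(j+1)$.*

### 4.2. Elimination Followed by One Newton Step

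Let $\Lambda$ be either $\exp\sqrt{\log T}$ or $T^{\alpha/110}$. The first choice needs no information about the kernel. Put

$$L=\log T,\qquad \delta=\Lambda^2T^{-1/4},\qquad \rho=\Lambda^3T^{-1/4},\qquad r=T^{-1/5}.$$

Let $j_1$ and $j_2$ be the least indices with $h_{j_1}\le\Lambda T^{-1/4}$ and $h_{j_2}\le T^{-1/4}$. We write $\bar y(x)$ for the average of a fresh batch of observations at $x$.

Elimination proceeds in *levels*, starting from $S_0=G_0$. Level $j$ receives a set $S_j\subseteq G_j$ and makes passes $i=0,\dots,j$. Pass $i$ queries each remaining point $h_i^{-4}$ times. It then discards the points whose average is more than $(d+2)Lh_i^2$ below the largest. The points left after pass $j$ are the *survivors*, and $S_{j+1}$ consists of the points of $G_{j+1}$ within $\ell_\infty$-distance $h_j$ of a survivor.

---

**Algorithm 1** (halted when the query budget is spent)

1. **Localize.** Run levels $0,\dots,j_1$. If the survivors have diameter greater than $\delta$, go to Step 5. Otherwise pick a survivor $z^0$ and set $I=\{i:|z_i^0|<1-r\}$. Round the other coordinates of $z^0$ to the nearer of $\pm1$, obtaining $z$. Let $B=\{z+v:v\in\mathbb R^I,\ |v|\le r\}\subseteq Q$. If $I$ is empty, Steps 2 and 3 are vacuous and $\hat x=z$.

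2. **Estimate curvature.** Let $U$ consist of the vectors $e_i$ and $(e_i+e_k)/\sqrt2$, for $i,k\in I$ with $i\neq k$. Query $z$ and each $z\pm ru$, $u\in U$, exactly $\lceil\Lambda^{10}r^{-4}\rceil$ times. Let $\hat H$ be the symmetric matrix satisfying
$$u^\top\hat Hu=r^{-2}\big(2\bar y(z)-\bar y(z+ru)-\bar y(z-ru)\big),\qquad u\in U .$$
Let $\lambda_i$ be its eigenvalues and $u_i$ its orthonormal eigenvectors. If some $\lambda_i<1/\Lambda$, go to Step 5.

3. **Estimate slope.** Query each of $z\pm\rho u_i$ exactly $n_i=\lceil\sigma\sqrt T/(2\lambda_i\rho^2)\rceil$ times, and set
$$\hat x=z+\sum_i\frac{\bar y(z+\rho u_i)-\bar y(z-\rho u_i)}{2\rho\lambda_i}\,u_i .$$

4. **Commit.** In all remaining rounds, play the point of $B$ nearest to $\hat x$.

5. **Fall back.** Run levels $j_1+1,\dots,j_2$. These exhaust the budget.

---

**Theorem 4.3.** *There are $C$ and $T_0$, depending only on $d,K,\alpha,\sigma$, such that for all $T\ge T_0$, all $D\ge d$ and all $\mathcal A$, hashed selection followed by Algorithm 1 satisfies*

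$$\mathbb E(R_T)\le\sigma\kappa\sqrt T+C(\log T)^{d+2}\sqrt{T/\Lambda}.$$

The remainder is $o(\sqrt T)$ for both choices of $\Lambda$, and polynomially smaller for the second. By Markov's inequality, $R_T=O(\sqrt T)$ also holds at any fixed confidence level. If $d$ is known and $\mathcal A$ itself is wanted, one can select by Theorem 3.2 with $\varepsilon=1/T$. This adds at most $C\log(DT)$ to the bound.

The leading term comes from Steps 3 and 4. Each costs $\sigma\sqrt T/2$ per free direction, whatever the curvature in that direction. Proposition 4.1 makes the fallback unlikely, and Proposition 4.2 controls its cost.

## 5. A Matching Lower Bound

**Theorem 5.1.** *For any sequence of algorithms, which may know $T$, $\sigma$, $K$ and $\mathcal A$,*

$$\liminf_{T\to\infty}\mathbb E(R_T)/\sqrt T\ge\sigma\kappa .$$

Together with Theorem 4.3 this gives (1).

The proof splits the regret near $x^*$ into the scatter of the queries about their mean and the error of that mean. If the scatter matrix is $\sqrt T\,W$, the first part costs $\frac12\sqrt T\operatorname{tr}(HW)$. Since the height of $g$ is unknown, only the scatter carries information about its slope. This forces the second part to cost about $\frac12\sigma^2\sqrt T\operatorname{tr}(H^{-1}W^{-1})$ or more. For every $W$, the sum is at least $\sigma|J|\sqrt T$.

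## 6. Conclusions

For smooth stationary GP priors with few active variables, the optimal expected regret is asymptotic to $\sigma\kappa\sqrt T$. To first order, nothing is lost by not knowing the kernel or the active variables, however large $D$ is. The result is asymptotic for fixed $d$. Our remainder grows at least exponentially in $d$, and we make no claim about practical performance at small horizons. Whether GP-UCB or Thompson sampling attains the order $\sqrt T$ is not settled here.

## Appendix

### A. Gaussian Preliminaries

The RKHS $\mathcal H$ of $K$ consists of the real functions $\phi(x)=\int e^{\mathrm i\omega\cdot x}\hat\phi(\omega)\,d\omega$ with $\|\phi\|_{\mathcal H}^2=\int|\hat\phi|^2/\hat K<\infty$. This norm is translation invariant. For nonzero $\phi\in\mathcal H$ we have the standard decomposition

$$g=g_0+\xi\phi,\qquad \xi\sim\mathcal N(0,\|\phi\|_{\mathcal H}^{-2})\text{ independent of }g_0 . \tag{3}$$

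Given noisy observations at points $p_1,\dots,p_n$, the posterior of $g$ is Gaussian, and

$$\operatorname{Var}\big(u\cdot\nabla g(x)\mid\text{data}\big)\ge\frac{\sigma^2\,(u\cdot\nabla\phi(x))^2}{\sigma^2\|\phi\|_{\mathcal H}^2+\sum_l\phi(p_l)^2}. \tag{4}$$

For a fixed design, (4) holds because its right side is the variance after conditioning on $g_0$ as well. For an adaptive design, the posterior is given by the fixed-design formula at the realized points. So (4) still holds, and $u,x,\phi$ may depend on the data.

**Lemma A.1.** *For every smooth $\psi:\mathbb R^d\to\mathbb R$ and $\tau>0$, there is $\phi\in\mathcal H$ with $\phi(0)=\psi(0)$, $\nabla\phi(0)=\nabla\psi(0)$, and $|\nabla\phi-\nabla\psi|\le\tau$ on $[-2,2]^d$.*

*Proof.* Polynomials are dense in $C^1([-2,2]^d)$. After an affine correction, some polynomial $q$ therefore has the required properties with $\tau/2$ in place of $\tau$. Take a real even function $\beta$ with $\beta(0)=1$ and $\hat\beta\in C_c^\infty$. For $t>0$, the function $q(x)\beta(tx)$ has a bounded, compactly supported Fourier transform, so it lies in $\mathcal H$. It has the same value and gradient as $q$ at $0$, and it tends to $q$ in $C^1([-2,2]^d)$ as $t\to0$. ∎

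**Lemma A.2.** *Let $I$ be a set of $k$ coordinates, let $x\neq x'$ lie in $Q$, and let $u>0$. Then*

$$P(|\nabla_Ig(x)|\le u)\le Cu^k,\qquad P\big(|\nabla_Ig(x)|\le u,\ |\nabla_Ig(x')|\le u\big)\le Cu^{2k}|x-x'|^{-k}.$$

*Proof.* Write $x'=x+tv$ with $|v|=1$ and $t>0$. The variance of $a\cdot\nabla g(x)+a'\cdot(\nabla g(x')-\nabla g(x))/t$ is

$$\int\Big|a\cdot\omega+(a'\cdot\omega)\frac{e^{\mathrm itv\cdot\omega}-1}{t}\Big|^2\hat K(\omega)\,d\omega .$$

By dominated convergence this extends continuously to $t=0$, where the fraction becomes $\mathrm iv\cdot\omega$. If the integral vanishes, the imaginary part forces $a'=0$, and then $a=0$. By compactness it is at least $c(|a|^2+|a'|^2)$ for all $v$ and all $t\in[0,2\sqrt d]$. Hence $\nabla_Ig(x)$ and the pair $\big(\nabla_Ig(x),(\nabla_Ig(x')-\nabla_Ig(x))/t\big)$ have uniformly bounded densities. ∎

### B. Proofs for Section 3

**Proof of Proposition 3.1.** Let $\lambda=\log(D/\varepsilon)\ge1$. For $i\notin\mathcal A$, the signs $(s_{li})_l$ are independent of $(w_l)_l$. Hoeffding's inequality, conditionally on $(w_l)_l$, gives $P(i\in\hat{\mathcal A})\le e^{-\lambda}$. A union bound proves the first claim.

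Now let $i\in\mathcal A$. Let $f=\sum_{S\subseteq\mathcal A}f_S$ be the orthogonal ANOVA decomposition under the uniform measure. Given $g$ and the signs, the mean of $w_l$ is the sum of $\|f_S\|_2^2$ over those $S$ on which all signs are $+1$. Therefore

$$\mu_i:=\mathbb E[s_{li}w_l\mid g]=\sum_{S\ni i}2^{-|S|}\|f_S\|_2^2\ \ge\ \frac12\sum_{k=1}^{40}\langle f,P_k\rangle^2,$$

where $P_k$ is the normalized Legendre polynomial of degree $k$ in variable $i$.

These forty inner products form a nondegenerate Gaussian vector. Indeed, $\int_Qg\psi$ has positive variance for every nonzero $\psi\in L^2(Q)$, because $\hat K>0$. Thus $P(\mu_i\le2u)\le Cu^{20}$ for all $u>0$.

Take $u=(\lambda/n)^{1/4}$. Given $g$, the variables $s_{li}w_l$ are i.i.d., and by (2) all their unconditional moments are finite. The Marcinkiewicz–Zygmund and Markov inequalities give

$$P\Big(\Big|\frac1n\sum_ls_{li}w_l-\mu_i\Big|\ge u\Big)\le Cn^{-10}u^{-20}\le Cu^{20},\qquad P\Big(\frac1n\sum_lw_l^2\ge\frac1{2u^2}\Big)\le Cu^{20}.$$

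Outside these three events, the statistic exceeds $nu$ and the threshold is below $nu$. Summing over $i\in\mathcal A$ proves the second claim. ∎

**Proof of Theorem 3.2.** Keep $\lambda=\log(D/\varepsilon)$. The procedure continues past run $j$ with probability at most $\min\{1,C(\lambda+j)^52^{-5j}\}$. So it stops almost surely, and

$$\mathbb EN^2\le C\sum_{j\ge0}4^j\min\{1,C(\lambda+j)^52^{-5j}\}\le C\lambda^2 .$$

With probability at least $1-\varepsilon$, no run reports an inactive variable. The final output is then $\mathcal A$. ∎

### C. Proofs for Section 4.1

**Proof of Proposition 4.1.**

*Growth.* Apply Lemma A.1 to the coordinate functions with $\tau=1/(2\sqrt d)$. This gives $\phi_1,\dots,\phi_d\in\mathcal H$ such that $\Phi=(\phi_1,\dots,\phi_d)$ satisfies $|\Phi(x)-\Phi(x')|\ge|x-x'|/2$ on $Q$.

Fix $i$, write $g=g_0+\xi\phi_i$ as in (3), and condition on $g_0$. The function $M(t)=\max_Q(g_0+t\phi_i)$ is convex, with Lipschitz constant at most $\max_Q|\phi_i|$. Its second derivative is therefore a measure $\mu$ of total mass at most $C$. For $\eta>0$, the Hardy–Littlewood weak-type inequality shows that the set

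$$\{t:\ \mu([t-v,t+v])>v/\eta\text{ for some }v>0\}$$

has Lebesgue measure at most $C\eta$. Since $\xi$ has a bounded density, it avoids this set with probability at least $1-C\eta$.

In that case $M$ is differentiable at $\xi$, and $M'(\xi)=\phi_i(x^*)$ for every maximizer $x^*$. Integrating the bound on $\mu$ gives, for all $x\in Q$ and $v\in\mathbb R$,

$$g(x)+v\phi_i(x)\le M(\xi+v)\le g(x^*)+v\phi_i(x^*)+\frac{v^2}{2\eta}.$$

Optimizing over $v$ yields $\Delta(x)\ge\frac\eta2(\phi_i(x)-\phi_i(x^*))^2$. Take a union bound over $i$ and average these inequalities. We obtain $\theta\ge\eta/(8d)$ with probability at least $1-C\eta$. This proves the tail bound and uniqueness. The claim about $H$ follows by Taylor expansion.

*Boundary.* Fix one of the $3^d$ relatively open faces of $Q$. Let $I$ be its set of free coordinates and $k=|I|$. If $x^*$ lies in this face, then $\nabla_Ig(x^*)=0$.

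For $k\geq1$, the part of the face within distance $u$ of its relative boundary has a $u$-net of at most $Cu^{1-k}$ points. If $m\le u$ and $\|g\|\le L$, then $|\nabla_Ig|\le Lu$ at some net point. By Lemma A.2 this has probability at most $CL^ku$.

Similarly, suppose that $\partial_ig(x^*)=0$ for some $i\notin I$, and that $\|g\|\le L$. Then $|\nabla_{I\cup\{i\}}g|\le Lu$ somewhere on a $u$-net of the face. This has probability at most $Cu^{-k}(Lu)^{k+1}$. Let $u\to0$ and then $L\to\infty$.

*Positivity.* Lemma A.1 applied to $-|x|^2$ gives $\phi\in\mathcal H$ with $\phi(0)>\max_{\partial Q}\phi$. For every $g_0$ in (3), the maximizer is interior once $\xi$ is large enough. Hence $P(|J|=d)>0$. ∎

**Proof of Proposition 4.2.** Write $h=h_j$ and assume $\|g\|\le L$. Let $x$ be counted by $N_j$, and let $I$ be the set of free coordinates of its face, with $k=|I|$. For $i\in I$, both points $x\pm he_i$ lie in $Q$. Hence

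$$h|\partial_ig(x)|-Lh^2/2\le\Delta(x)\le(2d+4)Lh^2,$$

so $|\nabla_Ig(x)|\le CLh$.

The face contains at most $Ch^{-k}$ grid points. By Lemma A.2, the number of them with $|\nabla_Ig|\le CLh$ has second moment at most

$$Ch^{-k}\Big[(Lh)^k+\sum_{v\in\mathbb Z^k,\ 0<|v|\le C/h}\frac{(Lh)^{2k}}{(h|v|)^k}\Big]\le CL^{2k}(j+1).$$

Summing over the faces with the Cauchy–Schwarz inequality completes the proof. ∎

### D. Proof of Theorem 4.3

Take $T$ large. Then $\Lambda\le T^{\alpha/110}$, $\Lambda$ exceeds any fixed power of $L$, and $h_{j_1}\ll\delta\ll\rho\ll r$.

**Selection.** Hashed selection costs at most $CT^{1/4}$ in expectation. Since $R_T\le2T\|g\|$, Hölder's inequality and Corollary 3.3 show that its failure event contributes at most $CT\cdot T^{-3/4}$. If Theorem 3.2 is used instead, the selection cost is at most $2\mathbb E[N\|g\|]\le C\log(DT)$.

On success, Algorithm 1 runs on $g$ with fresh noise, with the coordinates in an order determined by $\pi$. Reordering preserves our assumptions and $\kappa$. Regret is nonnegative, so we may drop the indicator of success. It thus suffices to bound the regret of Algorithm 1 run for $T$ rounds on $g$ under its prior. For the analysis we let any unfinished sampling continue past the horizon.

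**A good event.** Let $\mathcal E$ be the event that $\|g\|\le L$ and that every batch average of $n$ observations is within $L/\sqrt n$ of the function value. There are at most $T^C$ batches, and the location and size of each are fixed before it is drawn. Hence $P(\mathcal E^c)\le T^Ce^{-cL^2}\le CT^{-2}$, and $\mathbb E[R_T\mathbf 1_{\mathcal E^c}]\le C$. The pathwise statements below are made on $\mathcal E$.

Since $\nabla_Jg(x^*)=0$, we have

$$\Delta(x)\le L|x-x^*|^2/2\qquad\text{whenever }x_{J^c}=x^*_{J^c}. \tag{5}$$

**Elimination.** Let $x^{(j)}$ be a point of $G_j$ nearest to $x^*$. It agrees with $x^*$ off $J$, so $\Delta(x^{(j)})\le dLh_j^2/8$. The averages in pass $i$ have error at most $Lh_i^2$. So if $x^{(j)}\in S_j$, it is never discarded. Since $|x^{(j+1)}-x^{(j)}|_\infty\le h_j$, induction shows that $x^{(j)}$ survives level $j$ for every $j$.

Comparison with $x^{(j)}$ shows that a point retained by pass $i$ has $\Delta\le(2d+4)Lh_i^2$. In particular $|S_{j+1}|\le5^dN_j$. Also, pass $i$ costs at most $CLh_i^2\cdot h_i^{-4}=CL4^i$ per point, where for $i=0$ we use $\Delta\le2L$. Level $j$ therefore costs at most $CL4^j|S_j|$.

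Let $\Gamma_j$ be the cost of those levels among $0,\dots,j$ that are run. Proposition 4.2 and Minkowski's inequality give

$$\big(\mathbb E[\Gamma_j^2\mathbf 1_{\mathcal E}]\big)^{1/2}\le CL^{d+2}4^j,\qquad j\le j_2. \tag{6}$$

Thus Step 1 contributes at most $CL^{d+2}\sqrt T/\Lambda^2$.

**Curvature.** Suppose the diameter test is passed. Since $x^{(j_1)}$ survives, $|z^0-x^*|\le2\delta\le r$. Therefore $I\subseteq J$, and every $x\in B$ agrees with $x^*$ off $J$ and lies within $Cr$ of it. By (5),

$$\Delta\le CLr^2\quad\text{on }B. \tag{7}$$

Step 2 thus costs at most $CL\Lambda^{10}T^{2/5}\le CL\sqrt T/\Lambda$. Each second difference has bias at most $Lr^\alpha$ and noise at most $4L\Lambda^{-5}$. Since $r^\alpha\le\Lambda^{-5}$,

$$\|\hat H+\nabla_I^2g(x)\|_{\rm op}\le\zeta:=CL\Lambda^{-5}\qquad\text{for all }x\in B. \tag{8}$$

If in addition $m>2r$, then $I=J$, $|z-x^*|\le2\delta$, and $x^*\in B$.

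**Fallback.** Suppose $\theta\ge1/\Lambda$ and $m>2r$. All survivors of level $j_1$ lie within $C\sqrt{L\Lambda}\,h_{j_1}\le\delta/2$ of $x^*$, so the diameter test is passed. By (8), every $\lambda_i\ge2/\Lambda-\zeta\ge1/\Lambda$, so the curvature test is passed too. Proposition 4.1 now gives

$$P(\mathcal E\cap\{\text{fallback}\})\le C/\Lambda+CL^dr\le C/\Lambda .$$

By (6) and Cauchy–Schwarz, Step 5 contributes at most $CL^{d+2}\sqrt{T/\Lambda}$.

**Small margin.** By (7) and Proposition 4.1, Steps 3 and 4 contribute at most $CTLr^2\cdot L^dr=CL^{d+1}T^{2/5}$ on the event $m\le2r$. It remains to treat these two steps when $m>2r$.

**Slope.** By (5), (8) and $\lambda_i\ge1/\Lambda$,

$$\Delta(z+\rho u_i)+\Delta(z-\rho u_i)\le4L\delta^2+(\lambda_i+\zeta)\rho^2\le\lambda_i\rho^2(1+CL/\Lambda).$$

Since $\lambda_i\le2L$, we have $n_i\lambda_i\rho^2\le\sigma\sqrt T/2+1$. So Step 3 costs at most

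$$\tfrac12\sigma|J|\sqrt T+CL\sqrt T/\Lambda . \tag{9}$$

**Commitment.** Let $\xi_i$ be the noise in the quotient $(\bar y(z+\rho u_i)-\bar y(z-\rho u_i))/(2\rho)$. Set $X=\sum_i\xi_i^2/\lambda_i$ if Step 3 is reached with $I=J$, and $X=0$ otherwise.

Condition on $g$ and on the data before Step 3, but not on $\mathcal E$. Then $\xi_i$ is centered, with variance $\sigma^2/(2n_i\rho^2)\le\sigma\lambda_i/\sqrt T$. Hence $\mathbb EX\le\sigma\kappa/\sqrt T$. On $\mathcal E$ we also have $X\le CL^2/\sqrt T$.

By (8), $|\nabla_Jg(x)-\hat H(x^*-x)_J|\le\zeta|x-x^*|$ on $B$. Average this along the segments from $z-\rho u_i$ to $z+\rho u_i$. By the definition of $\hat x$, we get

$$\Big|\hat H(\hat x-x^*)_J-\sum_i\xi_iu_i\Big|\le C\zeta\rho .$$

Since every $\lambda_i\ge1/\Lambda$, it follows that

$$|\hat H^{1/2}(\hat x-x^*)_J|\le\sqrt X+CL\Lambda^{-3/2}T^{-1/4}.$$

In particular $|\hat x-x^*|\le CL\sqrt\Lambda\,T^{-1/4}\ll r$, so $\hat x\in B$. Using (8) once more,

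$$\Delta(\hat x)\le\tfrac12(1+\zeta\Lambda)\,|\hat H^{1/2}(\hat x-x^*)_J|^2\le\frac X2+\frac{C}{\Lambda\sqrt T}.$$

Step 4 therefore contributes at most $\frac12\sigma\kappa\sqrt T+C\sqrt T/\Lambda$. Adding the expectation of (9) and the earlier error terms proves the theorem. ∎

### E. Proof of Theorem 5.1

Pass to a subsequence along which $\mathbb E(R_T)/\sqrt T$ tends to its lower limit $\ell$, which we may assume finite. Realize all the algorithms with the same $g$. Since $\theta>0$ almost surely,

$$\sum_{t\le T}|x_t-x^*|^2\le R_T/\theta=O_P(\sqrt T). \tag{10}$$

Fix $\varepsilon\in(0,1)$.

**Side information.** Fix a sequence in $Q$ that visits each point of a countable dense set infinitely often. Take an auxiliary observation of $g$ at each term, with independent $\mathcal N(0,\sigma^2)$ noise. These observations serve only the analysis, and together they determine $g$ almost surely.

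By martingale convergence, there are functions $\tilde x,\tilde J,\tilde H$ of the first $\lfloor T^{1/4}\rfloor$ auxiliary observations such that $P(\tilde J=J)\to1$, and $\tilde x\to x^*$ and $\tilde H\to H$ in probability. We take $\tilde H$ positive definite and indexed by $\tilde J$. Let $\mathcal G$ be generated by these observations, the algorithm's random seed, and its $T$ observations.

**The regret dominates a quadratic form.** Let $\gamma=\min_{i\notin J}|\partial_ig(x^*)|>0$, with $\gamma=1$ if $J^c$ is empty. For $x^*+v\in Q$, optimality of $x^*$ gives $-\nabla g(x^*)\cdot v\ge\gamma|v_{J^c}|$. By Taylor's theorem,

$$\Delta(x^*+v)\ge\gamma|v_{J^c}|+\tfrac12v_J^\top Hv_J-C\|g\|\big(|v||v_{J^c}|+|v|^{2+\alpha}\big).$$

Since $H\succ0$, there are a deterministic $a>0$ and an event $\mathcal V$ with $P(\mathcal V)\ge1-\varepsilon$ on which

$$\Delta(x^*+v)\ge\tfrac\gamma2|v_{J^c}|+\tfrac{1-\varepsilon}2\,v_J^\top Hv_J\qquad\text{for }|v|\le2a,\ x^*+v\in Q. \tag{11}$$

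Let $\mathcal T=\{t\le T:|x_t-\tilde x|\le a\}$. Let $\bar x$ be the mean of $x_t$ over $\mathcal T$, with $\bar x=0$ if $\mathcal T$ is empty, and put $\bar v=\bar x-x^*$. By (10) and Jensen's inequality,

$$|\mathcal T|/T\to_P1,\qquad|\bar v|=O_P(T^{-1/4}),\qquad\sum_{t\le T}|x_t-\bar x|^2=O_P(\sqrt T). \tag{12}$$

Define

$$W=T^{-1/2}\sum_{t\in\mathcal T}(x_t-\bar x)_{\tilde J}(x_t-\bar x)_{\tilde J}^\top,\qquad Z=T^{1/4}\nabla_{\tilde J}\,g(\bar x),$$

$$Y=\tfrac12\big[\operatorname{tr}(\tilde HW)+Z^\top\tilde H^{-1}Z\big],$$

with $Y=0$ if $\tilde J$ is empty.

On $\mathcal V$, outside an event of vanishing probability, $\tilde J=J$ and (11) applies to every $x_t$ with $t\in\mathcal T$. The linear term in (11) gives $|\bar v_{J^c}|\le2R_T/(\gamma|\mathcal T|)=O_P(T^{-1/2})$. Expanding the gradient at $x^*$ then gives $Z=-T^{1/4}H\bar v_J+o_P(1)$. The quadratic term in (11) gives

$$\frac{R_T}{\sqrt T}\ge\frac{1-\varepsilon}2\Big[\operatorname{tr}(HW)+\frac{|\mathcal T|}{\sqrt T}\,\bar v_J^\top H\bar v_J\Big]=(1-\varepsilon)Y+o_P(1).$$

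Consequently the event $\mathcal F_T=\{R_T/\sqrt T\ge(1-\varepsilon)Y-\varepsilon\}$ satisfies $\limsup P(\mathcal F_T^c)\le\varepsilon$.

**The slope remains uncertain.** By (12), for some constant $M\ge1$ the $\mathcal G$-measurable event

$$\Omega_T=\Big\{|\bar x-\tilde x|\le a/2,\quad\sum_{t\le T}|x_t-\bar x|^2\le M\sqrt T,\quad\operatorname{tr}\tilde H\le M\Big\}$$

satisfies $\limsup P(\Omega_T^c)\le\varepsilon$.

Let $\chi:\mathbb R^d\to[0,1]$ be smooth, equal to $1$ near $0$, and supported in $\{|x|\le a/2\}$. Apply Lemma A.1 to each function $x\mapsto(e_i\cdot x)\chi(x)$ with $\tau=\varepsilon/(6dM^2)$. This gives $\phi_1,\dots,\phi_d\in\mathcal H$, which do not depend on $T$.

For $v\in\mathbb R^{\tilde J}$, let $\phi=\sum_iv_i\phi_i(\cdot-\bar x)$. Then $\nabla\phi(\bar x)=v$, and on $Q$,

$$\big|\phi(x)-\chi(x-\bar x)\,v\cdot(x-\bar x)\big|\le\sqrt d\,\tau|v||x-\bar x| .$$

On $\Omega_T$ we have $\chi(x_t-\bar x)=0$ for $t\notin\mathcal T$. Hence

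$$\phi(x_t)^2\le\mathbf 1\{t\in\mathcal T\}\,(v\cdot(x_t-\bar x))^2+3d\tau|v|^2|x_t-\bar x|^2 .$$

The auxiliary observations and $\sigma^2\|\phi\|_{\mathcal H}^2$ add only $O(T^{1/4})|v|^2$ to the denominator of (4). For large $T$, that denominator is therefore at most $\sqrt T\,v^\top W_1v$, where $W_1=W+(\varepsilon/M)\,\mathrm{Id}$. Choosing $v=W_1^{-1}u$ in (4) gives

$$\operatorname{Cov}(Z\mid\mathcal G)\succeq\sigma^2W_1^{-1}\qquad\text{on }\Omega_T .$$

Put $A=\tilde H^{1/2}W_1\tilde H^{1/2}$. Since $\lambda+\sigma^2/\lambda\ge2\sigma$ for every $\lambda>0$, we obtain on $\Omega_T$

$$\mathbb E[Y\mid\mathcal G]\ge\tfrac12\operatorname{tr}(A+\sigma^2A^{-1})-\varepsilon\ge\sigma|\tilde J|-\varepsilon . \tag{13}$$

**Taking expectations.** The event $\mathcal F_T$ need not be $\mathcal G$-measurable, so we use a second moment. Given $\mathcal G$, the variable $Y$ is a nonnegative constant plus a sum of squares of Gaussians. Every Gaussian variable $G$ satisfies $\mathbb EG^4\le3(\mathbb EG^2)^2$. By Minkowski's inequality, $\mathbb E[Y^2\mid\mathcal G]\le3\,\mathbb E[Y\mid\mathcal G]^2$.

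Set $Y_1=Y\min\{1,\sigma d/\mathbb E[Y\mid\mathcal G]\}$. Then $0\le Y_1\le Y$ and $\mathbb EY_1^2\le3\sigma^2d^2$. By (13), $\liminf\mathbb EY_1\ge\sigma\kappa-(1+\sigma d)\varepsilon$. Cauchy–Schwarz now gives

$$\ell\ge(1-\varepsilon)\liminf\mathbb E[Y_1\mathbf 1_{\mathcal F_T}]-\varepsilon\ge(1-\varepsilon)\big(\sigma\kappa-(1+\sigma d)\varepsilon-\sigma d\sqrt{3\varepsilon}\big)-\varepsilon .$$

Letting $\varepsilon\to0$ shows that $\ell\ge\sigma\kappa$. ∎
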